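# Near-Optimal Dynamic Observers without Resource Bounds for Two Classes of Live Timed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic observer switches sensors on and off so as to detect the faults of a timed automaton within a given delay. We ask for its least possible mean cost when it reads exact time-stamps and nothing limits its clocks, precision or memory. We approximate this cost to any precision, and synthesize a near-optimal observer, for live plants (no time-locks, bounded silences) in two classes. The first has boundedly many events per time unit and no silent clock reset on a cycle. The second consists of event-recording plants where switching a sensor on has a positive cost. For the first class the algorithm runs in 2EXPTIME when numbers are in unary. In both classes, comparing the optimum exactly with an integer is undecidable.

## I. Introduction

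In fault diagnosis, an observer watches some events of a plant and must notice, within a fixed delay, that a hidden fault has occurred. Sensors cost something to run. A *dynamic observer* [1] therefore decides, after each event it sees, which sensors to keep on. One wants the observer with the least worst-case cost per time unit.

***Dynamic Observers for Timed Automata.*** Diagnosability of timed automata (TA) is PSPACE-complete [2]. Cassez [3] introduced timed dynamic observers and showed how to compute the mean cost of a given one. For synthesis he followed [4], [5] and fixed a *resource* $\mu$: the clocks, largest constant and granularity of the observer. He proved that finding a cheap observer of resource $\mu$ is 2EXPTIME-hard, and left decidability open.

A designer is not given $\mu$, and wants to know how cheaply the plant can be diagnosed at all. Two lines of work suggest that this is out of reach. Without resource bounds, timed synthesis is undecidable under partial observation [5], and also for nondeterministic one-clock specifications [6]. With costs, even perfect-information games are hard: mean-payoff games are undecidable [7], [8], and reachability costs cannot be approximated in general [9], although they can over bounded time [10]. The algorithm of [11] for minimizing observation in timed systems selects a static set from finitely many predicates.

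***Our Contribution and Related Work.*** We remove $\mu$ from the problem and optimize over *all* functions of the exact observations. We consider live plants in the two classes described in the abstract, called Class I and Class II (section III).

- In both classes, the optimal cost can be approximated to any precision and a near-optimal observer can be constructed (Theorem 2).
- In Class I this takes doubly exponential time when numbers are in unary (Theorem 3). If a periodic tick can be observed for free, the observer can be a finite deterministic TA (Theorem 4).
- The exact threshold problem is undecidable, even in the intersection of the classes (Theorem 5).

We know of no earlier algorithm with such a guarantee against unrestricted timed observers.

The idea is that an observer can buy information without disturbing the plant. Switching on all sensors briefly, once in a long while, hardly changes the mean cost. This need not reveal the state of the plant, but it compresses what the observer knows into boundedly many time-stamps (section IV). The problem then becomes a finite game whose moves are games over bounded time (section V).

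Several tools are borrowed. Coding bounded time by words is due to Ouaknine, Rabinovich and Worrell [12], and solving a game one time unit at a time to Jenkins et al. [13]. Timed automorphisms and supports come from [14], and the condition on silent resets from [15]. The shrinking tolerance in section VI follows an idea of [16].

## II. Preliminaries

### A. Timed Automata

A *plant* is a TA [17] $A=(L,\ell_0,X,\Sigma_{\tau,f},E,\mathit{Inv})$. Guards and invariants are conjunctions of comparisons of a clock with an integer. Transitions labelled by $\tau$ or by the fault $f$ are *silent*, and those labelled in $\Sigma$ are *events*.

Runs are finite, may end with a delay, and start in $(\ell_0,\mathbf 0)$ unless stated otherwise. For $\Delta\in\mathbb N$, a run is *$\Delta$-faulty* if $f$ occurs at least $\Delta$ time units before its end. It is *non-faulty* if $f$ does not occur.

### B. Timed Automorphisms

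An *automorphism* is an increasing bijection $g$ of $\mathbb R$ with $g(0)=0$ and $g(t+1)=g(t)+1$. It preserves comparisons of $t-t'$ with integers, so it maps runs to runs. We write $G_N$ for the automorphisms that fix all multiples of $1/N$.

The *order type* of a tuple of reals consists of their integer parts and the ordering of their fractional parts together with $0$. By piecewise linear interpolation, two tuples have the same order type iff an automorphism maps one to the other.

### C. Energy Games

An energy game is a two-player turn-based game on a finite graph with integer weights. A player who cannot move loses. Player 1 wins if he has a strategy under which he is never stuck and the weight sums of all finite plays have a common upper bound.

**Theorem 1 ([18]).** *The winner can be computed in time polynomial in the size of the graph and the largest absolute weight. If Player 1 wins, a positional winning strategy is obtained in the same time.*

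Rational weights are handled by scaling.

## III. Sensor Minimization without Resource Bounds

### A. Observers and Their Cost

A *history* is a sequence $h=(t_1,a_1,S_1)\cdots(t_n,a_n,S_n)$ with $0\le t_1\le\dots\le t_n$, $a_i\in\Sigma$ and $S_i\subseteq\Sigma$. Given an initial set $S_0$, a run *fits* $h$ if its first event in $S_0$ is $a_1$ at time $t_1$, its first later event in $S_1$ is $a_2$ at time $t_2$, and so on, and no event in $S_n$ follows $a_n$.

**Definition 1 (Observer).** An observer $O$ is any map from sequences $(t_1,a_1)\cdots(t_i,a_i)$, $i\ge0$, to sets $S_i\subseteq\Sigma$. Each run fits exactly one history generated by $O$. This history and the duration of the run form its *observation*. $O$ is *valid* if no $\Delta$-faulty run has the same observation as a non-faulty run.

Validity is $(O,\Delta)$-diagnosability in the sense of [3]. As there, the sensor set changes only when an event is observed.

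Keeping $S$ on costs $\mathit{rate}(S)\in\mathbb N$ per time unit. Moving from $S$ to $S'$ costs $\mathit{sw}(S,S')\in\mathbb N$, with $\mathit{sw}(S,S)=0$. For a run $\varrho$ with observation $(h,t)$, put $t_0=0$, $t_{n+1}=t$ and
$$\mathit{Cost}_O(\varrho)=\sum_{i=0}^{n}\mathit{rate}(S_i)(t_{i+1}-t_i)+\sum_{i=1}^n \mathit{sw}(S_{i-1},S_i).$$
The mean cost [3] and the optimum are
$$\overline{\mathit{Cost}}(O)=\limsup_{t\to\infty}\ \sup_{\mathit{Dur}(\varrho)=t}\frac{\mathit{Cost}_O(\varrho)}t,\qquad \mathit{Opt}=\inf_{O\text{ valid}}\overline{\mathit{Cost}}(O).$$

Raising the resource $\mu$ need not bring us close to $\mathit{Opt}$.

**Example 1.** A plant emits $a$ at every positive integer time. Once, at a non-integer time $t$, it may emit $s$ and store $i=\lfloor t\rfloor \bmod 2$. After that one fault may occur, followed by a single $c_i$ before the next $a$. Let $\Delta=2$ and $\mathit{rate}(S)=|S|$. Watching $\{s\}$ and then $\{c_i\}$ is valid and has mean cost $1$.

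Every valid finite deterministic TA (DTA) has mean cost at least $2$. On the run without $s$, the only set of size at most one that it can keep for a time unit is $\{s\}$. If it never does so, it pays at least $2$. If it does, $s$ may arrive, with either parity, after all its clocks have passed its largest constant. It must then watch $c_0$ and $c_1$ forever. □

### B. The Two Classes

**Definition 2 (Live Plant).** $A$ is *live* if every run has extensions of arbitrarily large duration, and the time a run can spend without an event is bounded.

The second condition can be ensured by adding a periodic event, which amounts to giving the observer a timer. Since costs are non-negative, the first condition gives
$$\overline{\mathit{Cost}}(O)<\lambda\ \Longrightarrow\ \exists C\ \forall\varrho:\ \mathit{Cost}_O(\varrho)\le\lambda\,\mathit{Dur}(\varrho)+C. \tag{1}$$

**Definition 3 (Classes).** An instance is in

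- **Class I** if, for some $b$, every run has at most $b$ events in each time interval of length $1$, and no silent transition that resets a clock lies on a cycle of $A$;
- **Class II** if the reset set of a transition depends only on its label and is empty for $\tau$ and $f$, and $\mathit{sw}(S,S')\ge1$ whenever $S'\not\subseteq S$.

Class I allows nondeterministic resets and arbitrary costs. Class II covers event-recording automata [19] and allows arbitrarily dense bursts of events. In both classes, clocks are reset out of sight when the corresponding sensors are off.

The bound on silences and the number $b$ are part of the input. We let $K\ge1$ be an integer that bounds the silences, $\Delta$ and the constants of $A$. We let $W\ge1$ be an integer that bounds $\mathit{rate}$ and $\mathit{sw}$.

### C. The Synthesis Problem

**Problem 1 (Near-Optimal Observer).**
INPUTS: A TA $A$, $\Delta\in\mathbb N$, costs $\mathit{rate}$ and $\mathit{sw}$, and $\varepsilon$ with $1/\varepsilon$ a positive integer.
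PROBLEM: Report that no valid observer exists, or compute $r\in\mathbb Q$ and a valid observer $O$ with $\overline{\mathit{Cost}}(O)\le r\le \mathit{Opt}+\varepsilon$.

**Theorem 2.** *Problem 1 is solvable for live instances in Class I or Class II. The observer obtained is an algorithm that uses time-stamps only by comparing them, and their differences, with rationals.*

The next two sections prove this with error $5\varepsilon$, which suffices.

## IV. Resynchronizing an Observer

### A. State Estimates

We replace clock values above $K$ by $\infty$. An *extended state* is a triple $(\ell,v,z)$ with $v\in([0,K]\cup\{\infty\})^X$ and $z\in[0,\Delta]\cup\{\bot\}$. Here $\bot$ means that no fault has occurred, and a number $z$ is a lower bound on the age of a fault.

Formally, a run of duration $d$ from $(\ell,v)$ to $(\ell',v')$ *leads* from $(\ell,v,z)$ to $(\ell',v',z')$ in three cases:

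- $z=z'=\bot$ and the run has no fault;
- $z=\bot$, $z'\neq\bot$, and the run has a fault at least $z'$ before its end;
- $z,z'\ne\bot$ and $z'\le z+d$.

Concatenation of runs corresponds to composition of these relations.

For a set $\kappa$ of extended states, the *estimate* $\mathit{Est}(\kappa,h,t)$ consists of the extended states reached from $\kappa$ by runs of duration $t$ that fit $h$ with $S_0=\Sigma$. It is *confused* if it contains a state with $z=\bot$ and a state with $z=\Delta$. Let $\kappa_0=\{(\ell_0,\mathbf 0,\bot)\}$. An observer that starts with $\Sigma$ is valid iff $\mathit{Est}(\kappa_0,h,t)$ is not confused for any of its observations $(h,t)$.

An automorphism $g$ acts on extended states by replacing each numerical coordinate $y$ by $-g(-y)$. This is its effect on the age of a time-stamp at an integer time. We use two direct consequences of the definitions.

- **(E1)** Suppose the time-stamps of $h$ are below the integer $n$ and its last set is $\Sigma$. Then $\mathit{Est}(\kappa,h\cdot(h'+n),n+t)=\mathit{Est}(\mathit{Est}(\kappa,h,n),h',t)$, where $h'+n$ is $h'$ delayed by $n$.
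- **(E2)** For integer $n$, $\mathit{Est}(g\kappa,gh,n)=g\,\mathit{Est}(\kappa,h,n)$. For real $t$, $\mathit{Est}(g\kappa,gh,g(t))$ is empty, or confused, iff $\mathit{Est}(\kappa,h,t)$ is.

A finite set $F\subset[0,1)$ *supports* $\kappa$ if $g\kappa=\kappa$ whenever $g$ fixes $F$ pointwise. Membership in $\kappa$ then depends only on the discrete data of a state and on the order type of its negated coordinates together with $F$. Thus $F$ supports finitely many sets, and we can list them.

Even in a live plant, an observer may see nothing for a very long time. Let $R_S^n$ be the relation on extended states given by the runs of duration $n$ with no event in $S$.

**Lemma 1.** *One can compute $p\ge1$ such that $R_S^{p}=R_S^{2p}$ for all $S$.*

*Proof.* For integer $n\ge 1$, $R^n_S$ is the $n$-th power of $R_S^1$, and it is invariant under automorphisms. Pairs of extended states fall into a finite, computable number $\nu$ of orbits. Hence there are at most $2^\nu$ distinct powers, and $p=(2^\nu)!$ works. ∎

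### B. The Effect of Full Observation

Let $m$ be the number of silent transitions that reset a clock. Put
$$\text{Class I: } P=(m+1)(K+1)+\Delta,\ \ D=bP;\qquad \text{Class II: } P=K,\ \ D=|X|+|L|.$$

**Lemma 2.** *Let the time-stamps of $h$ be below the integer $n$. Suppose some entry has a time-stamp below $n-P$, and that this entry and all later ones carry the set $\Sigma$. Then $\mathit{Est}(\kappa_0,h,n)$ is supported by the fractional parts of at most $D$ time-stamps of $h$. In Class I these can be taken in $[n-P,n)$.*

*Proof.* Call the estimate $\kappa$. We may assume that it is non-empty.

*Class II.* All events from time $n-K$ on appear in $h$, and they determine the resets. So all states of $\kappa$ have the same valuation $v$, whose finite values are ages of time-stamps of $h$.

For each location, the numerical values of $z$ form an initial segment of $[0,\Delta]$. If it is non-empty, let $z^*$ be its supremum. By (E2), every automorphism that fixes $h$ fixes $\kappa$, and hence fixes $-z^*$. So the fractional part of $-z^*$ is $0$ or that of a time-stamp of $h$. These at most $|X|+|L|$ fractional parts support $\kappa$.

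*Class I.* Let $F$ consist of the fractional parts of the time-stamps in $[n-P,n)$, so that $|F|\le bP$. For $0\le j\le m$ put $n_j=n-\Delta-j(K+1)$. The $m+1$ windows $[n_j-K-1,n_j)$ are disjoint and lie in $[n-P,n)$.

A run takes each silent resetting transition at most once, so it has no silent reset in some window $j$. When it first reaches time $n_j$, each clock is either $\infty$ or the age of a time-stamp of $h$ in that window.

Let $h_{<j}$ and $h_{\ge j}$ be the parts of $h$ before time $n_j$ and from time $n_j$ on. Let $\kappa_j$ consist of the states of $\mathit{Est}(\kappa_0,h_{<j},n_j)$ that have a valuation of the above form and $z\in\{\bot,0\}$. Then
$$\kappa=\bigcup_{j=0}^m \mathit{Est}(\kappa_j,\ h_{\ge j}-n_j,\ n-n_j).$$
The inclusion $\supseteq$ is (E1). For $\subseteq$, cut each run at the end of its window. If it is already faulty there, taking $z=0$ loses nothing, because $n-n_j\ge\Delta$.

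An automorphism that fixes $F$ fixes each $\kappa_j$ and each $h_{\ge j}-n_j$. By (E2) it fixes $\kappa$. ∎

### C. Normal Observers

Put $T=2W(K+P+3)/\varepsilon$. In Class I put $B=bT$. In Class II put $Q=4W(W+1)T/\varepsilon$ and $B=(|\Sigma|+1)Q+1$.

We divide each observation into *blocks*. The first block starts at time $0$, and inside a block we measure time from its start.

- The entries with time-stamp below $T$ form the *free part*.
- The first entry with time-stamp $t^*\ge T$, if there is one, is the *wake-up*.
- The block then ends at the integer time $e=\lfloor t^*\rfloor+P+1$. Entries at time $e$ belong to the next block.

**Definition 4 (Normal Observer).** An observer is *normal* if it starts with $\Sigma$ and, on every run, it answers $\Sigma$ from each wake-up to the end of the block and changes its set at most $B+1$ times in each free part.

Lemma 2 applies at the end of every block of a normal observer.

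**Lemma 3.** *If $O$ is valid and $\overline{\mathit{Cost}}(O)<\lambda\le W+1$, then some valid normal observer $O'$ has $\overline{\mathit{Cost}}(O')\le\lambda+\varepsilon$.*

*Proof.* $O'$ runs a copy of $O$ and outputs the set of that copy, except during *overrides*, when it outputs $\Sigma$. One override lasts from time $0$ to the first event. The others last until the first event of the next block. They begin

- at each wake-up, and
- in Class II, at the first observed event after the $B$-th change in a free part.

$O'$ is normal. Its set always contains that of $O$, so it can feed the copy exactly what $O$ would see. The observation of $O$ is thus a function of that of $O'$, and $O'$ is valid.

Ignore the Class II rule for a moment. In each block, $O'$ differs from $O$ for at most $K$ time units at the start, by liveness, and for at most $P+1$ at the end. It makes at most two switches that $O$ does not make. The extra cost is at most $W(K+P+3)=\varepsilon T/2$. At most $t/T+1$ blocks have begun by time $t$.

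When the Class II rule applies, it brings the override forward by at most $T+K\le 2T$, again by liveness. This costs at most $2WT$ more. In such a block $O$ has changed its set at least $B-1$ times. Among any $|\Sigma|+1$ consecutive changes one switches a sensor on, so $O$ has paid at least $Q$ in this block.

Hence, for a run $\varrho$ of duration $t$,
$$\mathit{Cost}_{O'}(\varrho)\le\Big(1+\frac{\varepsilon}{2(W+1)}\Big)\mathit{Cost}_O(\varrho)+\frac{\varepsilon}{2}(t+T).$$
We conclude with (1). ∎

## V. Synthesis of a Near-Optimal Observer

### A. Games over Bounded Time

In Class II a block can contain arbitrarily many events, so we treat its time-stamps with finite automata, as in [12], [13].

Fix a finite alphabet and a bounded time interval. A *chronicle* is a finite sequence of entries $(t,\gamma)$ with non-decreasing time-stamps in that interval. Its *code* has one *column* for the fractional part $0$ and one for each other fractional part that occurs, in increasing order. A column is the symbol $\#$ followed by the letters $(\lfloor t\rfloor,\gamma)$ of the entries with that fractional part, in their original order.

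Two chronicles have the same code iff an automorphism maps one to the other. A set of chronicles is *regular* if it consists of those whose code lies in a regular language. We use two effective properties.

1. Regular sets are closed under Boolean operations, and under image and inverse image by erasure of the entries with given letters. On codes, erasure deletes letters and then the empty columns other than the first, which is a rational transduction.
2. Every first-order property of entries is regular if it uses only their letters, their order, their integer parts, and comparisons of their fractional parts with one another and with $0$. These relations are definable in the code, so Büchi's theorem [20] applies. Comparisons of $t-t'$ with integers are expressible in this way.

**Lemma 4.** *Let $\mathcal W$ be regular, and let $u_0$ be a chronicle with negative time-stamps. Starting from $u_0$, Player 2 repeatedly picks $a\in\Sigma$ and $t\in[0,T)$, no smaller than the previous time-stamps. Player 1 answers $S\subseteq\Sigma$, and $(t,(a,S))$ is appended. One can decide whether Player 1 can keep the chronicle in $\mathcal W$ at all times. If he can, one can compute a strategy that depends only on codes.*

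*Proof.* Let $\mathcal W_i$ contain the chronicles with time-stamps below $i$ from which Player 1 wins when further time-stamps must lie in $[i,T)$. The set $\mathcal W_T$ is regular. A chronicle $u$ with time-stamps below $i$ is in $\mathcal W_i$ iff Player 1 can keep it in $\mathcal W_{i+1}$ while Player 2 plays in $[i,i+1)$.

Take a deterministic automaton for $\mathcal W_{i+1}$, with accepting set $\mathit{Acc}$. Let $\#w_0\cdots\#w_r$ be the code of $u$. Play in $[i,i+1)$ goes through this code from left to right. After each $w_j$, Player 2 may repeatedly add a letter to the current column or open a new column, and may move on at any point. By density there is always room for a new column.

For a set $Z$ of states, let $\mathit{Safe}(Z)$ be the largest $Y\subseteq Z$ such that for all $s\in Y$ and $a\in\Sigma$ there are $S,S'$ with
$$s\cdot(i,(a,S))\in Y\qquad\text{and}\qquad s\cdot\#(i,(a,S'))\in Y.$$
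From $\mathit{Safe}(Z)$, Player 1 can stay in $Z$. From any other state, Player 2 can force a state outside $Z$ in finitely many moves. Put
$$Z_r=\mathit{Safe}(\mathit{Acc}),\qquad Z_j=\mathit{Safe}(\{s: s\cdot\#w_{j+1}\in Z_{j+1}\}).$$
Then $u\in\mathcal W_i$ iff reading $\#w_0$ from the initial state leads into $Z_0$.

A finite automaton checks this from right to left, so $\mathcal W_i$ is effectively regular. Staying in the sets $Z_j$ gives the strategy. It remains to test whether $u_0\in\mathcal W_0$. ∎

### B. One Block

Put $N=W(B+2)$. For a complete block $h$, let $\hat c(h)$ be its cost after all time-stamps have been rounded down to multiples of $1/N$. This value is invariant under $G_N$. A normal observer makes at most $B+2$ changes in a block, so
$$|\hat c(h)-\text{cost of }h|\le W(B+2)/N=1\le\varepsilon T. \tag{2}$$

An *interface* is a pair $q=(F,\kappa)$, where $F\subset[0,1)$ consists of at most $D$ multiples of $1/(N(D+1))$ and supports $\kappa$. There are finitely many interfaces, and we can list them. We say that $q$ *matches* $\kappa'$ if $\kappa'=g\kappa$ for some $g\in G_N$.

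Every $\kappa'$ with a support $F'$ of size at most $D$ has a match with $gF=F'$. Indeed, there are $D$ available points strictly between consecutive multiples of $1/N$.

Fix an interface $q=(F,\kappa)$ and a free part $u$. Let $S$ be the last set of $u$, or $\Sigma$ if $u$ is empty. A *continuation* of $u$ is a pair $(h,t)$ that describes the block up to time $t$. That is, $h$ is $u$ followed by zero or more entries at times at least $T$, all with set $\Sigma$, and $t$ is at least the last time-stamp. If there is a wake-up, all time-stamps are below $e$ and $t\le e$.

- The continuation is *feasible* if $\mathit{Est}(\kappa,h,t)\ne\varnothing$.
- It is *complete* if it has a wake-up and $t=e$.
- Its *gap* is $t^*-T$ if there is a wake-up, and $\max(0,t-T)$ otherwise.

Lemma 1, applied from time $T$, gives the following.

- **(E3)** A gap of at least $p$ can be lengthened by $p$, and a gap of at least $2p$ shortened by $p$, without changing the final estimate. The duration changes by $p$. The cost, rounded or not, changes by $p\cdot\mathit{rate}(S)$.

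Fix a rational $\lambda\ge0$. An *outcome* is a pair $(q',c-\lambda e)$, where $q'$ is an interface, $e\le T+2p+P$ is a positive integer, and $c\in[0,W(e+B+2)]$ is a multiple of $1/N$. There are finitely many outcomes.

**Definition 5 (Enforceable Set).** Let $U$ be a set of outcomes. The free part $u$ is *good* if every feasible continuation $(h,t)$ with gap below $2p$ satisfies:

- **(G1)** $\mathit{Est}(\kappa,h,t)$ is not confused, and $u$ has at most $B+1$ changes;
- **(G2)** if the gap is at least $p$, then $\mathit{rate}(S)\le\lambda$;
- **(G3)** if it is complete, then $(q',\hat c(h)-\lambda e)\in U$ for every $q'$ matching $\mathit{Est}(\kappa,h,e)$.

$U$ is *enforceable* from $q$ if the observer has a strategy that produces only good free parts.

**Lemma 5.** *Enforceability is decidable, and an enforcing strategy can be computed.*

*Proof.* Let $u_q$ be the chronicle with a distinct marker at time $\theta-1$ for each $\theta\in F\cup\{0,1/N,\dots,(N-1)/N\}$. By Lemma 4, it suffices to build a regular $\mathcal W$ such that $u$ is good iff $u_qu\in\mathcal W$. All the times involved lie in $[-K,T+2p+P]$.

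Represent an extended state at time $t$ by a marker at $t$ that carries its discrete data, and a marker at $t-y$ for each numerical coordinate $y$. Represent a run by one entry per transition, and place each entry of $h$ just after the transition that it reports. The following statements are first-order:

- The initial state lies in $\kappa$. This uses the markers for the support $F$.
- The transitions form a run. Each clock value is the distance to the last reset, or is determined by the initial state.
- The run fits $h$ and leads to the marked final state.

Erasing the run and the initial state shows that "the marked state lies in $\mathit{Est}(\kappa,h,t)$" is regular. Further erasures and Boolean operations express feasibility and confusion.

Next, $(F',\kappa')$ matches the final estimate iff one can place markers for $gF'$ with two properties. They are ordered, among themselves and among the multiples of $1/N$, as $F'$ is. And every extended state lies in the estimate exactly when its type over these markers is one of those that make up $\kappa'$. This is regular, by erasure and complementation.

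Finally, the bound on changes is first-order. Under that bound, $\hat c(h)$ is determined by $e$, by the at most $B+2$ changes, and by their places among the multiples of $1/N$. So (G1)–(G3) are regular. Universal quantification over continuations is one more erasure between two complementations. ∎

### C. The Finite Game

We define an energy game $\mathcal G_\lambda$ that starts at $(\varnothing,\kappa_0)$. At an interface $q$, Player 1 picks a set $U$ enforceable from $q$. Player 2 picks $(q',\omega)\in U$, and the game moves to $q'$ with weight $\omega$. By Lemma 5 this game is computable.

**Lemma 6.**

1. *If Player 1 wins $\mathcal G_\lambda$, one can construct a valid observer of mean cost at most $\lambda+\varepsilon$.*
2. *If a valid normal observer has mean cost below $\lambda-\varepsilon$, then Player 1 wins $\mathcal G_\lambda$.*

*Proof.* (1) Take a positional winning strategy $q\mapsto U_q$. At the start of each block, the observer holds an interface $q=(F,\kappa)$ such that the true estimate is $g\kappa$ for some $g\in G_N$. In the free part it applies the strategy enforcing $U_q$ to the $g^{-1}$-image of what it sees. From the wake-up on, it answers $\Sigma$. At the end of the block, Lemma 2 provides a new matching interface $q'$.

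By (E1) and (E2), the real block satisfies (G1)–(G3) if its gap is below $2p$. A longer gap can be shortened into $[p,2p)$ by (E3), and this leaves the free part unchanged. So (G1) and (G2) hold for all gaps, and the observer is valid and normal.

By (G2), shortening does not decrease $\hat c-\lambda e$. Thus every complete block yields a pair $(q',\omega)\in U_q$ with $\hat c-\lambda e\le\omega$. These pairs form a play of the winning strategy. The sum of $\hat c-\lambda e$ over the complete blocks is therefore bounded above, uniformly over runs.

An unfinished block costs at most $\lambda$ times its duration plus a constant. Indeed, it has at most $B+2$ changes, it lasts at most $T+P+1$ outside its gap, and its gap is below $p$ or has rate at most $\lambda$. With (2), a run of duration $t$ costs at most $(\lambda+\varepsilon)t$ plus a constant.

The observer is effective. By Lemma 2 we can take for $gF$ fractional parts of observed time-stamps. These time-stamps and the interface are found by finite search, using the matching test of Lemma 5 after shortening the gap. The strategy depends only on the code of the block together with markers at $gF$ and at the multiples of $1/N$. That code is determined by comparing time-stamps and their differences with rationals.

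(2) Let $O$ be such an observer. Player 1 maintains a feasible history of $O$, made of complete blocks, whose estimate is $g\kappa$ for the current interface $(F,\kappa)$ and some $g\in G_N$. Transported by $g$, the behaviour of $O$ in the next block is a strategy for the free part. Let $U$ consist of exactly the outcomes that (G3) requires for this strategy.

(G1) holds because $O$ is valid and normal. For (G2), suppose a gap of at least $p$ is feasible. By (E3), there are arbitrarily long runs in which $O$ keeps the set $S$ from a fixed time on. Hence $\mathit{rate}(S)\le\overline{\mathit{Cost}}(O)<\lambda$.

So $U$ is enforceable, and Player 1 plays it. When Player 2 picks an outcome, Player 1 extends his history by a block that witnesses it. If the history has duration $t$, then by (2) and (1) the sum of the weights is at most
$$(\lambda-\varepsilon)t+C+\varepsilon t-\lambda t=C. \qquad ∎$$

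*Proof of Theorem 2.* Solve $\mathcal G_\lambda$ for $\lambda=0,\varepsilon,2\varepsilon,\dots,W+4\varepsilon$.

Suppose a valid observer exists. Then always watching $\Sigma$ is valid, so $\mathit{Opt}\le W$. Lemma 3 gives a valid normal observer of mean cost at most $\mathit{Opt}+2\varepsilon$. By Lemma 6(2), Player 1 wins whenever $\lambda>\mathit{Opt}+3\varepsilon$. The least winning $\lambda$ in our list is thus at most $\mathit{Opt}+4\varepsilon$. Lemma 6(1) yields a valid observer of mean cost at most $r=\lambda+\varepsilon\le\mathit{Opt}+5\varepsilon$.

If no valid observer exists, then by Lemma 6(1) no $\lambda$ wins, and we report this. ∎

### D. Complexity and Finite Observers in Class I

**Theorem 3.** *For live instances in Class I, with $K$, $b$, $W$ and $1/\varepsilon$ in unary, Problem 1 can be solved in doubly exponential time.*

*Proof.* The numbers $P,D,T,B,N$ are polynomial. Extended states have exponentially many types over polynomially many time-stamps. So $\nu$ is exponential, and there are doubly exponentially many interfaces.

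Let $h$ have polynomially many entries. Whether a run of duration $t$ fitting $h$ leads from one extended state to another depends only on discrete data and order types. We may therefore take all values to be rationals with a common polynomial denominator. The question then becomes reachability in a region graph [17] whose size is an exponential times $t+1$. This computes estimates and matches. It also computes $R_S^1$, which we iterate until an idempotent power $p_S\le2^\nu$ appears. In Lemma 1 we can use $p=\prod_S p_S$, which is doubly exponential.

A real block has at most $bT$ entries in its free part and $b(P+1)$ after it. Instead of enumerating the sets $U$, we let the players build the free part inside the energy game. A vertex holds $q$ and the code of $u_qu$.

Within these bounds on entries, Player 2 may propose an event, which Player 1 answers with a set. He may instead pick a feasible continuation with gap below $2p$. He wins if it violates (G1) or (G2). If it is complete, he may move to a matching interface with weight $\hat c-\lambda e$.

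The proof of Lemma 6 applies to this game. In part (2), Player 1 chooses concrete time-stamps that realize the codes played by Player 2. The game has doubly exponential size and weights, and Theorem 1 solves it. ∎

Example 1 shows that DTA may be far from optimal. In Class I, a timer removes this loss.

**Theorem 4.** *Consider a live instance in Class I that emits an event $\mathit{tick}$ exactly at the positive integer times. Suppose that adding $\mathit{tick}$ to sensor sets changes neither $\mathit{rate}$ nor $\mathit{sw}$. Then the observer in Problem 1 can be computed as a finite DTA. In particular, $\mathit{Opt}$ is the infimum over all resources $\mu$ of the optimal cost with resource $\mu$.*

*Proof.* Any observer can watch $\mathit{tick}$ at no cost and ignore it, and the construction of Lemma 3 keeps it watched. We can thus add to (G1) that all sets contain $\mathit{tick}$. Every complete block then has length $H=T+P+1$.

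Take for $gF$ the fractional parts of the time-stamps in the last $P$ time units of the previous block. Consider these time-stamps and those of the current block, at most $2bH$ in all. The current choice and the next interface depend only on $q$, on the letters of these entries, and on their order type relative to the start of the block and to the multiples of $1/N$.

The DTA keeps this finite information in its location, and uses one clock for each of these entries and one for the last tick. To place a new event in the order type, it compares the former clocks with integers up to $2H$ and the latter with multiples of $1/N$. ∎

## VI. The Exact Problem Is Undecidable

**Problem 2 (Bounded Cost Observer).**
INPUTS: A TA $A$, $\Delta\in\mathbb N$, costs $\mathit{rate}$ and $\mathit{sw}$, and $k\in\mathbb N$.
PROBLEM: Is there a valid observer with mean cost at most $k$?

**Theorem 5.** *Problem 2 is undecidable for live instances that lie in both Class I and Class II. So is the question whether $\mathit{Opt}\le k$. This holds with rates that are additive over sensors and with $\mathit{sw}(S,S')=|S'\setminus S|$.*

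*Proof.* *Programs.* A program is a finite graph with a final node and with variables in $(0,1)$, initially arbitrary. Each edge carries an instruction "guess $y$" or "assume $\varphi>0$", where $\varphi$ is affine with integer coefficients. Reachability of the final node is undecidable, by the following simulation of two-counter machines [21].

The program first assumes $4\delta<\sigma$ and $|y_j-\sigma|<\delta$ for $j=1,2$. To increment or decrement counter $j$, it guesses $\delta'$ and $y'$ and assumes $2\delta'<\delta$ and $|y'-(y_j\pm\sigma)|<\delta'$. The primed variables then exchange roles with $\delta$ and $y_j$. The two branches of a zero test assume $2y_j<3\sigma$ and $2y_j>3\sigma$.

The errors sum to less than $\sigma/2$. So $y_j$ differs from $(n_j+1)\sigma$ by less than $\sigma/2$, where $n_j$ is the value of counter $j$, and all tests are faithful. Conversely, a halting computation can be followed exactly when $\sigma$ is small.

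*The plant.* Time is divided into rounds of length $3$ by tick events, whose names announce the instruction of the next round. In each round an event $d_0$ occurs at offset $1$, and for each variable $y$ an event $d_y$ occurs at offset $1+y$. A clock reset by $d_y$ makes it recur after exactly $3$ time units. In a round that guesses $y$, it may occur at any offset in $(1,2)$ instead. The first round guesses all variables.

The plant follows any path of the program, *without checking the assumptions*. At time $0$ it silently chooses a secret bit $\beta$.

An instruction "assume $\varphi>0$" lasts for any positive number of rounds, or forever. It uses the following windows of each round:

- from the tick to $d_0$, of length $1$;
- for each $y$ with positive coefficient in $\varphi$, from the tick to $d_y$, of length $1+y$;
- for each $y$ with negative coefficient, from $d_y$ to the next tick, of length $2-y$.

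Let $l_j$ be the length of window $j$. For $k$ large enough, every $\varphi$ in the program can be written as
$$3k+\varphi=\sum_j(\alpha_jl_j+1)$$
with positive integers $\alpha_j$.

The instruction starts by copying $\beta$ into a bit $\gamma$. Window $j$ has its own event, of rate $\alpha_j$, which may occur once per round in that window and flips $\gamma$. The name of the tick that ends the instruction reveals $\gamma$.

At the final node the ticks go on forever. One fault may occur there, followed by a single $c_\beta$ before the next tick. The events $c_0$ and $c_1$ have rate $k$, the ticks and the $d$-events have rate $0$, and $\Delta=4$. This instance is live and lies in both classes.

*The final node is unreachable.* The observer always watches the events of rate $0$, so it knows the current instruction and the values of the variables. During an assumption with $\varphi\le0$, it watches each flip event in its window. This costs $3k+\varphi\le3k$ per round, and gives it $\beta$ when $\gamma$ is revealed.

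Every run that reaches the final node has passed such an assumption. There the observer watches $c_\beta$. It is valid and has mean cost at most $k$.

*The final node is reachable.* Take an execution that reaches it, and $\eta\in(0,1]$ such that $\varphi\ge3\eta$ in all its assumptions. Suppose a valid $O$ has mean cost below $k+\eta$. We follow the execution with $\beta=0$ and no flips.

In each assumption, we stay until $O$ leaves some flip event unwatched during an interval of positive length inside its window. This must happen. Otherwise $O$ pays $\alpha_jl_j$ in each window. Between two occurrences of that window, which are at least one time unit apart, it pays at least $1$ more, either to keep the sensor on or to switch it on again. Its mean cost would then be at least $k+\eta$.

Now take the run with $\beta=1$ that flips $\gamma$ once in each assumption, during the unwatched interval. It also reveals $\gamma=0$ each time, so both runs have the same observation.

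Continue both runs without fault at the final node. If $O$ leaves $c_i$ unwatched during some interval, the run with $\beta=i$ can fail and emit $c_i$ unseen, contradicting validity. So $O$ pays at least $2k\ge k+\eta$ per time unit, a contradiction. Hence $\mathit{Opt}\ge k+\eta$. ∎

## VII. Conclusion

Table I summarizes the results. In both classes the least cost of diagnosis is a computable real whenever it is finite, although its comparison with an integer is undecidable.

**Table I. Summary of the Results**

| Instances | Observers | Exact threshold | Approximation and synthesis |
|---|---|---|---|
| All TA [3] | DTA of given resource | 2EXPTIME-hard | not treated in [3] |
| Live, Class I | unrestricted | undecidable | 2EXPTIME (unary numbers) |
| Live, Class II | unrestricted | undecidable | computable |

We have not settled the problem of [3] for a fixed resource. Our algorithm does not cover silent resets on cycles, nor unbounded bursts of events combined with free switching or with resets that are not determined by the events. For Class II we give no elementary complexity bound, since Lemma 4 costs one exponential per time unit.
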